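# A Short Analysis of the Weighted Marking Algorithm for Combinatorial Metrical Task Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider metrical task systems under the uniform metric whose $n$ states are combinatorial objects. Nakazono, Moridomi, Hatano and Takimoto introduced the Weighted Marking algorithm for this problem and bounded its competitive ratio by $6e\ln n+9$. We give a simpler proof of their theorem. Its core is a one-paragraph induction: if the surviving states have total weight $W$, then the algorithm moves at most $1+\ln W$ more times in the phase, in expectation. With the same algorithm and parameters, we obtain the ratio $12\ln n+8$ with no additive term.

## 1 Introduction

In a metrical task system (MTS), a player serves a sequence of tasks while moving among $n$ states. The player pays for processing each task and for each move, and is compared with the cheapest sequence of states in hindsight. When every move costs 1, the Marking algorithm of Borodin, Linial and Saks [3] is $O(\log n)$-competitive.

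If the states are combinatorial objects, such as the $s$-$t$ paths of a graph, there are too many to list. For this setting, Nakazono et al. [7] proposed the Weighted Marking algorithm. It samples states with exponential weights, which can be done efficiently for several classes of objects (see, e.g., [8]). Their main theorem states that it has competitive ratio at most $6e\ln n+9$ and makes an expected constant number of oracle calls per round.

Most of their proof is spent counting the moves in a phase. It fixes a parameter $\alpha$, bounds the waiting time for the total weight to fall by a factor $\alpha$, and counts these falls. It then treats the regime of small total weight separately and optimizes $\alpha$ [7, Lemmas 4–7 and the proof of Theorem 1].

In this paper, we replace all of these steps by a single induction (Lemma 2), whose only calculation is

$$\int_1^W(1+\ln x)\,dx=W\ln W .$$

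The resulting bound is small enough to pay also for the last, unfinished phase, which the proof in [7] does not treat. Our proof uses no outside result.

### 1.1 Related Work

The closest work is [7], and we know of no other proof of its theorem. From it we keep the truncated weights, the ordering of states by the time they reach the threshold, and the observation that only the states outlasting the chosen one carry weight at the next move. There this observation is used at one quantile $\alpha$, whereas we integrate it over all quantiles. The running time argument is also theirs. The phases and the lower bound on the offline cost go back to [3].

Bounding the length of a decreasing random process by induction against an integral is a technique of Karp, Upfal and Wigderson [6]. The picture of a random point in a shrinking region of weights appears in the shrinking dartboard algorithm of Geulen, Vöcking and Winkler [4]. That algorithm, like the recent ones of Hwang [5], keeps its state distributed according to the current weights at all times. The Weighted Marking algorithm lacks this property, so those analyses do not apply directly. Asi et al. [1] study a related resampling rule for private prediction from experts. As in [7], they cut time into stages in which the total weight falls by a constant factor.

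## 2 Preliminaries

Let $C\subseteq\{0,1\}^d$ be a set of $n$ states with initial state $\boldsymbol c_0$. An oblivious adversary fixes a task sequence $\sigma=(\boldsymbol\ell_1,\dots,\boldsymbol\ell_T)$ with $\boldsymbol\ell_t\in[0,1]^d$. In round $t$, the algorithm sees $\boldsymbol\ell_t$, outputs $\boldsymbol c_t\in C$, and pays the processing cost $\boldsymbol c_t\cdot\boldsymbol\ell_t$. It also pays a moving cost of 1 if $\boldsymbol c_t\ne\boldsymbol c_{t-1}$.

We write $\mathrm{ALG}$ for the algorithm's total cost and $\mathrm{OPT}$ for the least total cost of any sequence of states starting from $\boldsymbol c_0$. The competitive ratio is $\mathrm{CR}(\sigma)=\mathbb E[\mathrm{ALG}]/\mathrm{OPT}$, with $0/0$ read as 1.

The set $C$ is accessed through two oracles, each with input $\boldsymbol L\in\mathbb R_+^d$.

- The *linear optimization oracle* decides whether $\min_{\boldsymbol c\in C}\boldsymbol c\cdot\boldsymbol L<1$, in time $T_{\rm lin}$.
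- The *sampling oracle* returns $\boldsymbol c\in C$ with probability $\pi_{\boldsymbol L}(\boldsymbol c)\propto e^{-\eta\,\boldsymbol c\cdot\boldsymbol L}$, in time $T_{\rm Samp2}$. Here $\eta>0$ is a parameter.

## 3 The Marking algorithm

We recall the unweighted case for motivation only. The Marking algorithm discards a state when its loss in the current phase reaches 1. When its own state is discarded, it draws a new one uniformly from those that remain.

Suppose that $k$ states remain, and list them with the longest-lived first. If the $i$-th is drawn, at most $i-1$ remain at the next draw. By induction, the expected number of draws is at most

$$1+\frac1k\sum_{i=1}^{k-1}H_i=H_k,$$

where $H_k$ is the $k$-th harmonic number. We will see that this argument survives when the number of states is replaced by their total weight, even though the weights change between draws.

## 4 The Weighted Marking algorithm

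Algorithm 1 is the algorithm of [7] with the parameters of their theorem, namely $\eta=\ln 2n$ and threshold 2.

> **Algorithm 1** (Weighted Marking [7])
>
> Start with $\boldsymbol L=\boldsymbol 0$ and current state $\boldsymbol c=\boldsymbol c_0$. In round $t$:
>
> 1. Add $\boldsymbol\ell_t$ to $\boldsymbol L$.
> 2. Output $\boldsymbol c$.
> 3. If $\min_{\boldsymbol c'\in C}\boldsymbol c'\cdot\boldsymbol L\ge1$, reset $\boldsymbol L$ to $\boldsymbol 0$ and sample a new $\boldsymbol c$ from $\pi_{\boldsymbol 0}$.
> 4. Otherwise, if $\boldsymbol c\cdot\boldsymbol L\ge2$, sample $\boldsymbol c$ from $\pi_{\boldsymbol L}$ repeatedly until $\boldsymbol c\cdot\boldsymbol L<2$.

The resets cut the rounds into *phases*, the last of which is unfinished and possibly empty. The phases and the values of $\boldsymbol L$ depend only on $\sigma$. A *draw* is the selection of a new state, either by Line 3 or by the whole loop in Line 4. We count a draw in Line 3 as part of the phase that it opens.

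The theorem of [7] is stated under the standard assumption that the thresholds are never overshot. We make the same assumption throughout this section, and recall in the appendix why it is without loss of generality.

**Assumption 1.** *After every execution of Line 1, the current state satisfies $\boldsymbol c\cdot\boldsymbol L\le2$, and $\min_{\boldsymbol c'\in C}\boldsymbol c'\cdot\boldsymbol L\le1$.*

**Theorem 1.** *For every task sequence $\sigma$, the Weighted Marking algorithm satisfies*

$$\mathrm{CR}(\sigma)\le 12\ln n+8\le 6e\ln n+9 .$$

*Each round takes expected time $O(d+T_{\rm lin}+T_{\rm Samp2})$.*

Fix a phase, with rounds $a+1,\dots,b$. For $a\le t\le b$, let $\boldsymbol L_t=\boldsymbol\ell_{a+1}+\dots+\boldsymbol\ell_t$, so that $\boldsymbol L_a=\boldsymbol 0$. Let $\mu=\min_{\boldsymbol c}\boldsymbol c\cdot\boldsymbol L_b\le1$ be the loss of the best state in the phase. A state $\boldsymbol c$ is *alive* at time $t$ if $\boldsymbol c\cdot\boldsymbol L_t<2$, and *dead* otherwise. Put

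$$w_t(\boldsymbol c)=\begin{cases}e^{\eta(\mu-\boldsymbol c\cdot\boldsymbol L_t)}&\text{if $\boldsymbol c$ is alive at time $t$,}\\ 0&\text{otherwise,}\end{cases}\qquad W_t=\sum_{\boldsymbol c\in C}w_t(\boldsymbol c).$$

The weights never increase, and the best state always has weight at least 1. Hence

$$1\le W_t\le ne^{\eta\mu}.\tag{1}$$

A draw at time $t$ selects $\boldsymbol c$ with probability $w_t(\boldsymbol c)/W_t$, regardless of the past. The next draw of the phase, if there is one, takes place when $\boldsymbol c$ dies.

**Lemma 2.** *Given that a draw of the phase takes place at time $t$, the expected number of draws from this one (inclusive) to the end of the phase is at most $1+\ln W_t$.*

*Proof.* We use downward induction on $t$. Divide $[0,W_t]$ into intervals of lengths $w_t(\boldsymbol c)$, one for each alive state, with longer-lived states further to the left. States that never die in the phase come first, and ties are broken arbitrarily. The draw amounts to picking a uniform point $x\in[0,W_t]$ and selecting the state $\boldsymbol c$ whose interval contains it. Suppose that the phase has a next draw, at time $s>t$. By then $\boldsymbol c$ and all states to its right are dead, and no state to its left has gained weight. Therefore

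$$1\le W_s\le x .$$

So no further draw occurs if $x<1$. If $x\ge1$, the induction hypothesis bounds the expected number of further draws by $1+\ln x$. The expected total is thus at most

$$1+\frac1{W_t}\int_1^{W_t}(1+\ln x)\,dx=1+\ln W_t.\qquad\square$$

*Proof of Theorem 1 (competitive ratio).* If $\mathrm{OPT}<1$, the offline solution never moves, so $\boldsymbol c_0$ has total loss below 1. The algorithm then never draws, and $\mathrm{ALG}=\mathrm{OPT}$. The same equality holds if $n=1$. So assume $\mathrm{OPT}\ge1$ and $n\ge2$.

Suppose there are $m$ resets, and let $\mu_1,\dots,\mu_{m+1}$ be the values of $\mu$ in the $m+1$ phases. The first $m$ of them equal 1. In phase $j$, the offline solution either moves and pays $1\ge\mu_j$, or stays in one state and pays at least $\mu_j$. Hence

$$m\le\sum_j\mu_j\le\mathrm{OPT}.$$

The algorithm pays at most 1 to move to a drawn state. By Assumption 1, it pays at most 2 for processing there until the next draw or the end of the sequence. Its initial stay at $\boldsymbol c_0$ likewise costs at most 2. By Lemma 2 and (1), phase $j$ has at most $1+\ln n+\eta\mu_j$ draws in expectation. Therefore

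$$\begin{aligned}\mathbb E[\mathrm{ALG}]&\le2+3(m+1)(1+\ln n)+3\eta\sum_j\mu_j\\&\le\bigl(2+6(1+\ln n)+3\ln 2n\bigr)\,\mathrm{OPT}\\&\le(12\ln n+8)\,\mathrm{OPT}.\qquad\square\end{aligned}$$

It remains to bound the running time. A round uses one call to the linear optimization oracle and $O(d)$ further work, plus $O(d+T_{\rm Samp2})$ time for each sample. Line 3 takes one sample, so the following lemma completes the proof of Theorem 1. Its argument is that of [7, Lemma 8].

**Lemma 3.** *The loop in Line 4 takes at most $3/2$ samples in expectation.*

*Proof.* The oracle samples in proportion to $e^{\eta(\mu-\boldsymbol c\cdot\boldsymbol L_t)}$. These numbers sum to $W_t\ge1$ over the alive states, and to at most $ne^{\eta(1-2)}=1/2$ over the dead ones. So each sample ends the loop with probability at least $2/3$. $\square$

## 5 Conclusion and future work

We proved the theorem of Nakazono et al., with a smaller constant, by a continuous version of the harmonic recurrence for the Marking algorithm. Lemma 2 makes no use of the exponential form of the weights. It needs only that they are fixed in advance, never increase, and have sum at least 1.

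Exponential weights are chosen because they make the draws efficient. It would be interesting to find other weights that allow efficient draws for further classes of combinatorial objects, since the same lemma would bound the number of moves.

## References

1. H. Asi, V. Feldman, T. Koren, and K. Talwar. Near-optimal algorithms for private online optimization in the realizable regime. arXiv:2302.14154, 2023.
2. A. Borodin and R. El-Yaniv. *Online Computation and Competitive Analysis*. Cambridge University Press, 1998.
3. A. Borodin, N. Linial, and M. E. Saks. An optimal on-line algorithm for metrical task system. *J. ACM*, 39(4):745–763, 1992.
4. S. Geulen, B. Vöcking, and M. Winkler. Regret minimization for online buffering problems using the weighted majority algorithm. In *Proceedings of COLT*, 2010.
5. J. Hwang. Tight bounds for randomized generalized $k$-server on uniform metrics. arXiv:2610.37192, 2026.
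6. R. M. Karp, E. Upfal, and A. Wigderson. The complexity of parallel search. *Journal of Computer and System Sciences*, 36(2):225–253, 1988.
7. T. Nakazono, K. Moridomi, K. Hatano, and E. Takimoto. A combinatorial metrical task system problem under the uniform metric. In *Proceedings of ALT*, 2016. doi:10.1007/978-3-319-46379-7_19.
8. E. Takimoto and M. K. Warmuth. Path kernels and multiplicative updates. *Journal of Machine Learning Research*, 4:773–818, 2003.

## A On Assumption 1

For completeness, we give the standard subdivision argument (see [2] and [7, Appendix A]).

Given an arbitrary $\sigma$, add each $\boldsymbol\ell_t$ to $\boldsymbol L$ continuously, resetting $\boldsymbol L$ whenever $\min_{\boldsymbol c}\boldsymbol c\cdot\boldsymbol L$ reaches 1. Cut the task at each reset and whenever the loss $\boldsymbol c\cdot\boldsymbol L$ of some state reaches 2. There are at most $dT$ resets and at most $n$ other cuts per phase. The pieces therefore form a finite sequence $\sigma'$, which depends only on $\sigma$ and satisfies Assumption 1. Its optimal cost is at most that of $\sigma$, since an offline solution may serve all pieces of a task in one state.

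On receiving $\boldsymbol\ell_t$, simulate Algorithm 1 on its pieces. Among the states that served them, output one minimizing $\boldsymbol c\cdot\boldsymbol\ell_t$. The pieces have the form $\lambda_i\boldsymbol\ell_t$ with $\lambda_i\ge0$ and $\sum_i\lambda_i=1$, so the processing cost is at most the simulated one. The outputs form a subsequence of the simulated states, so by the triangle inequality the same holds for the moving cost. The competitive ratio in Theorem 1 thus carries over to $\sigma$.

The simulation needs to stop only at resets and when its current state dies, because it does nothing at the other cuts. As in [7], the running time bound refers to one round of the subdivided sequence.
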